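# Learning Mixtures of All Trees from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of all trees (MoAT) over $n$ variables has $\Theta(n^2)$ parameters. We ask how much data it takes to learn such a model, and how many of its parameters matter. Counting parameters shows that $O(n\log n/\varepsilon)$ samples give KL error $\varepsilon$ per variable. We prove that the true sample complexity is $\Theta(\log n/\varepsilon^2)$ when the univariate marginals are bounded away from zero and $\varepsilon\ge n^{-0.99}$. The upper bound holds even for data that come from no MoAT. The reason is that such a model can be pruned to $O(n/\varepsilon)$ edges, which is optimal, while every assignment loses at most $\varepsilon n$ in expected log-likelihood. For a MoAT with arbitrary marginals, learning and pruning in KL divergence cost at most a further factor $\log(1/\varepsilon)$. Finally, $O(\log n)$ samples make training and test log-likelihood agree to any fixed accuracy per variable, simultaneously for all MoATs with smoothed tables.

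## 1 INTRODUCTION

A single tree-shaped graphical model is cheap to learn. It has $O(n)$ parameters, the best tree is found by the algorithm of Chow and Liu (1968), and its sample complexity is well understood (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021). The MoAT model of Selvam et al. (2023), which is closely related to the tree ensembles of Meilă and Jaakkola (2000), looks far more expensive. It averages over all spanning trees, using a weight and a probability table for every pair of variables. On the largest benchmark of Selvam et al., this means over two million parameters fitted to a few thousand examples. Yet their model beats its baselines on every dataset with more than 180 variables. How much data does a MoAT really need?

Log-likelihoods grow linearly with $n$, so we measure error per variable and aim for KL divergence $\varepsilon n$. For a fixed alphabet we show the following.

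1. Only $O(n/\varepsilon)$ of the $\binom n2$ edges of a MoAT are needed.
2. A MoAT can be learned from $O(\log n/\varepsilon^2)$ samples. The same covering argument gives $O(\log n/\varepsilon)$ for one tree, and only $O(n\log n/\varepsilon)$ for an unpruned MoAT.
3. With smoothed tables and fixed $\varepsilon$, maximum likelihood generalizes from $O(\log n)$ samples without any pruning.

The first two bounds assume marginals bounded away from zero, and both are tight for $\varepsilon\ge n^{-0.99}$. Arbitrary marginals cost at most a factor $\log(1/\varepsilon)$.

We know of no earlier sample complexity analysis of MoAT. The closest statistical work is that of Bhattacharyya et al. (2024), who mix over all trees in order to compete with the best *single* tree. The closest sparsification result is that of Durfee et al. (2017), who preserve the determinant of *one* Laplacian by sampling edges according to its effective resistances, following Spielman and Srivastava (2011). A MoAT has a different Laplacian for each assignment. Our sparsifier must serve all of them, although their effective resistances can differ by unbounded factors.

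Section 2 writes the MoAT likelihood in convenient coordinates, and Section 3 constructs the sparsifier. Section 4 gives upper and lower bounds for density estimation. Section 5 treats maximum likelihood. The technical lemmas are proved in the appendix.

## 2 MOAT AS A NORMALIZED DETERMINANT

This section recalls the model and fixes notation. There are $n\ge2$ variables, each with $q\ge 2$ values. Logarithms are natural, and $C,c$ denote positive absolute constants.

### 2.1 The Model

A MoAT consists of univariate distributions $P_v$, pairwise tables $P_{uv}$ with marginals $P_u$ and $P_v$, and weights $w_{uv}\ge0$. Its *edges* are the pairs of positive weight, and they must form a connected graph. When working with a given model, we ignore values of marginal probability zero. Put

$$\pi(x)=\prod_vP_v(x_v),\qquad K_{uv}(x)=\frac{P_{uv}(x_u,x_v)}{P_u(x_u)P_v(x_v)},\qquad \lambda_v(x)=\frac1{P_v(x_v)}.$$

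We call $K_{uv}$ the *lift* of the pair. For every forest $F$, the function $P_F=\pi\prod_{e\in F}K_e$ is a distribution with univariate marginals $P_v$, under which different components of $F$ are independent. Writing $w(F)=\prod_{e\in F}w_e$, the MoAT distribution is

$$P(x)=\frac1Z\sum_Tw(T)P_T(x),\qquad Z=\sum_Tw(T),$$

where $T$ ranges over spanning trees. Since $P_{uv}(x_u,x_v)\le\min(P_u(x_u),P_v(x_v))$, and since $P$ has marginals $P_v$,

$$K_{uv}\le\min(\lambda_u,\lambda_v),\qquad \mathbb E_P\lambda_v\le q.\tag{1}$$

**Definition 1.** A MoAT is *$\kappa$-bounded* if all its lifts are at most $\kappa$.

By (1), this holds whenever all univariate probabilities are at least $1/\kappa$. The weights are unrestricted, and the tables may contain zeros.

### 2.2 Isotropic Coordinates

Let $d=n-1$, and let $L$ be the weighted Laplacian with row and column $n$ removed. Set $z_v=L^{-1/2}\mathbf 1_v$ for $v<n$, where $\mathbf 1_v$ is a standard basis vector, and set $z_n=0$. For every pair $u\ne v$, define

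$$R_{uv}=\|z_u-z_v\|^2,\qquad b_{uv}=\frac{z_u-z_v}{\sqrt{R_{uv}}},\qquad p_{uv}=w_{uv}R_{uv}.$$

Here $R$ is effective resistance, which is a metric (Lyons and Peres, 2016). The $b_e$ are unit vectors with $\sum_ep_eb_eb_e^\top=I$, so $\sum_ep_e=d$. The matrix tree theorem gives

$$P(x)=\pi(x)\det M(x),\qquad M(x)=\sum_ep_eK_e(x)\,b_eb_e^\top.\tag{2}$$

## 3 SPARSIFYING A MIXTURE OF ALL TREES

We now remove almost all edges of a MoAT while nearly preserving its likelihood. This cannot be done by approximating every $M(x)$ spectrally. For example, take the complete graph with uniform $\pm1$ variables and $K_{uv}=1-x_ux_v$. If only $x_u$ equals $+1$, the edges of nonzero lift form a star at $u$. Deleting any edge therefore turns some nonsingular $M(x)$ into a singular matrix.

### 3.1 The Sparsifier

We use a theorem of Batson et al. (2012): if vectors $a_i\in\mathbb R^d$ satisfy $\sum_i a_ia_i^\top=I$, then there are $s_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_i s_ia_ia_i^\top\preceq9I$. It provides a matrix

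$$H=\sum_eh_eb_eb_e^\top,\qquad I\preceq H\preceq 9I,$$

with $h_e\ge 0$ supported on at most $4d$ edges.

Fix an integer $k\ge1$ and a number $\eta>0$. Draw $kd$ edges $e_1,\dots,e_{kd}$ independently, choosing $e$ with probability $p_e/d$, and put $g_e=|\{i:e_i=e\}|/k$. The *sparsifier* $\widetilde P$ is the MoAT with the original univariate marginals and

$$\widetilde w_e=\frac{g_e+\eta h_e}{R_e},\qquad \widetilde P_{uv}=\frac{g_{uv}P_{uv}+\eta h_{uv}P_uP_v}{g_{uv}+\eta h_{uv}}\quad\text{when }\widetilde w_{uv}>0.$$

It has at most $(k+4)n$ edges, and they form a connected graph because $H\succ0$.

Let $G(x)=\sum_eg_eK_e(x)b_eb_e^\top$ and $G_0=\sum_eg_eb_eb_e^\top$. By the matrix tree theorem,

$$\widetilde P(x)=\pi(x)\,\frac{\det(G(x)+\eta H)}{\det(G_0+\eta H)}.$$

We have $\operatorname{tr}G_0=d$, and $\log\det X\le\operatorname{tr}X-d$ for positive definite $X$. The logarithm of the denominator is thus at most $9\eta n$, and

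$$\log\widetilde P(x)\ge\log\pi(x)+\log\det(G(x)+\eta I)-9\eta n.\tag{3}$$

### 3.2 Bounded Lifts

**Theorem 1.** *Let $P$ be $\kappa$-bounded and take $\eta=2\kappa/k$. Then for every assignment $x$,*

$$\mathbb E\log\widetilde P(x)\ge\log P(x)-\frac{18\kappa n}{k}.$$

*Proof.* We have $\mathbb EG(x)=M(x)$, but $\log\det$ is concave, so Jensen's inequality points the wrong way. The next lemma shows that a ridge as small as a single summand makes up for the whole loss.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. random vectors in $\mathbb R^d$, and put $G=\sum_i\xi_i\xi_i^\top$ and $M=\mathbb EG$. Let $B\succ0$ be a fixed matrix with $\xi_i^\top B^{-1}\xi_i\le\frac12$ almost surely. Then*

*(a) $\mathbb E\log\det(B+G)\ge\log\det M$;*

*(b) $\mathbb E\operatorname{tr}\big(B(B+G)^{-1}\big)\le4\operatorname{tr}\big(B(B+M)^{-1}\big)$.*

The proof, given in the appendix, adapts the leave-one-out argument of Mourtada and Rosasco (2022).

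Take $\xi_i=\sqrt{K_{e_i}(x)/k}\;b_{e_i}$ and $B=\eta I$. The hypothesis holds because $\|\xi_i\|^2\le\kappa/k=\eta/2$. Part (a), together with (2) and (3), gives the theorem. ∎

Averaging over $x$ shows that for *any* distribution $D$, some outcome of the sparsifier satisfies

$$\mathrm{KL}(D\|\widetilde P)\le\mathrm{KL}(D\|P)+18\kappa n/k.\tag{4}$$

### 3.3 Arbitrary Marginals

Rare values can make $\kappa$ arbitrarily large. When $x$ is drawn from the model, they cost only a logarithm.

**Theorem 2.** *Let $P$ be any MoAT and take $\eta=1/k$. Then*

$$\mathbb E\,\mathrm{KL}(P\|\widetilde P)\le\frac{250\,qn\log(4k)}{k}.$$

*Proof.* We replace the uniform bound $\kappa I$ on the summands by a matrix that depends on $x$ and is small on average.

**Lemma 2.** *For every MoAT there are matrices $A(x)\succ0$ such that $K_e(x)b_eb_e^\top\preceq A(x)$ for all $e$ and $x$, and*

$$\mathbb E_{x\sim P}\operatorname{tr}\big(A(x)M(x)^{-1}\big)\le15qn.$$

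The appendix constructs $A(x)$ from random landmarks in the resistance metric, an idea taken from the distance oracles of Thorup and Zwick (2005).

Fix $x$ with $P(x)>0$ and omit it from the notation. Then $M\succ0$.

*Truncation.* Let $K'_e=\min(K_e,k)$. Define $M'$ and $G'$ like $M$ and $G$, with $K'$ in place of $K$. Then $0\prec M'\preceq M$ and $G'\preceq G$. Put $\Delta=\log\det M-\log\det M'$.

Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}w_eK_e$. Then $\exp(-\Delta)=\mathbb E_T\prod_{e\in T}K'_e/K_e$, and Jensen's inequality gives

$$\Delta\le\mathbb E_T\sum_{e\in T}\log\frac{K_e}{K'_e}\le\mathbb E_T\sum_{e\in T}\frac{K_e}k\le\frac1k\sum_v\lambda_v.\tag{5}$$

For the last step, root $T$ and use (1) to charge each edge to its child endpoint. Also, $\log\det X\le\operatorname{tr}X-d$ implies

$$\operatorname{tr}\big((M-M')M^{-1}\big)\le\Delta.\tag{6}$$

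*Choice of ridge.* The vectors $\xi_i=\sqrt{K'_{e_i}/k}\;b_{e_i}$ satisfy $\|\xi_i\|^2\le1$ and $\xi_i^\top A^{-1}\xi_i\le1/k$. So Lemma 1 applies to $G'$ with

$$B=4(I+kA^{-1})^{-1},\qquad\text{for which}\qquad B\preceq4I,\quad B\preceq 4A/k.$$

In particular $\eta I\succeq\tau B$, where $\tau=1/(4k)$. Concavity gives $\log(1-(1-\tau)y)\ge y\log\tau$ for $0\le y\le1$. Applying this to the eigenvalues of $B(B+G')^{-1}$ yields

$$\log\det(G+\eta I)\ge\log\det(G'+\tau B)\ge\log\det(G'+B)-\log(4k)\operatorname{tr}\big(B(B+G')^{-1}\big).$$

By both parts of Lemma 1,

$$\mathbb E\log\det(G+\eta I)\ge\log\det M'-4\log(4k)\operatorname{tr}\big(B(B+M')^{-1}\big).$$

The remaining trace is bounded using (6):

$$\begin{aligned}\operatorname{tr}\big(B(B+M')^{-1}\big)&=d-\operatorname{tr}\big(M'(B+M')^{-1}\big)\le d-\operatorname{tr}\big(M'(B+M)^{-1}\big)\\&=\operatorname{tr}\big((B+M-M')(B+M)^{-1}\big)\le\tfrac4k\operatorname{tr}(AM^{-1})+\Delta.\end{aligned}$$

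*Averaging.* Combining these bounds with (2) and (3),

$$\log P(x)-\mathbb E\log\widetilde P(x)\le\frac{9n}k+\Delta+4\log(4k)\Big(\frac4k\operatorname{tr}(AM^{-1})+\Delta\Big).$$

By (1) and (5), $\mathbb E_P\Delta\le qn/k$. With Lemma 2, the right side has mean at most $(9+q+244q\log(4k))\,n/k$ under $P$. This is at most $250qn\log(4k)/k$. ∎

## 4 ON THE SAMPLE COMPLEXITY OF DENSITY ESTIMATION

In this section, an estimator maps $N$ i.i.d. samples to an arbitrary distribution $\widehat P$. We use sparsification to construct one, and then show that it is optimal.

### 4.1 Logarithmically Many Samples Suffice

**Theorem 3.** *Let $9/n\le\varepsilon\le1$ and $\kappa\ge1$.*

*(a) If $N\ge C\kappa q^2\log(qn)/\varepsilon^2$, there is an estimator such that, for samples from any distribution $D$,*

$$\mathbb E\,\mathrm{KL}(D\|\widehat P)\le\inf_{P\ \kappa\text{-bounded}}\mathrm{KL}(D\|P)+\varepsilon n.$$

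*(b) If $N\ge Cq^3\log(qn)\log(2q/\varepsilon)/\varepsilon^2$, there is an estimator such that, for samples from any MoAT $P$,*

$$\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\varepsilon n.$$

*Proof.* We first discretize the sparse models. This takes some care, since their weights may span arbitrarily many orders of magnitude. The details are in the appendix.

**Lemma 3.** *For every $m\ge n-1$ there is a finite set $\mathcal Q_m$ of strictly positive distributions with $\log|\mathcal Q_m|\le Cq^2m\log(qn)$, such that every MoAT $P$ with at most $m$ edges satisfies $\log P\le\log Q+3$ pointwise for some $Q\in\mathcal Q_m$.*

We combine these candidates by the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004). Let $\widehat P_i$ be the Bayes predictive distribution after $i$ samples, under the uniform prior on $\mathcal Q_m$. Let $\widehat P$ be the average of $\widehat P_0,\dots,\widehat P_N$. For i.i.d. $X^1,\dots,X^{N+1}\sim D$ and every $Q\in\mathcal Q_m$,

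$$\prod_{i=0}^N\widehat P_i(X^{i+1})\ge\frac1{|\mathcal Q_m|}\prod_{i=0}^NQ(X^{i+1}).$$

Take logarithms and expectations, then use the convexity of KL and Lemma 3:

$$\mathbb E\,\mathrm{KL}(D\|\widehat P)\le\inf_{P\text{ with at most }m\text{ edges}}\mathrm{KL}(D\|P)+3+\frac{Cq^2m\log(qn)}{N+1}.\tag{7}$$

Set $m=(k+4)n$. For (a), use (4) with $k=\lceil54\kappa/\varepsilon\rceil$. For (b), use Theorem 2 with $k$ a sufficiently large constant times $(q/\varepsilon)\log(2q/\varepsilon)$, rounded up. In both cases the sparsification loss and the last two terms of (7) are each at most $\varepsilon n/3$. ∎

The bounds quoted in the introduction for one tree and for an unpruned MoAT are the cases $m=n-1$ and $m=\binom n2$ of (7).

### 4.2 Matching Lower Bounds

The factor $\varepsilon^{-2}$ is unavoidable because a MoAT contains linearly many copies of convex aggregation, a problem whose rate was determined by Tsybakov (2003).

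**Theorem 4.** *Let $1/n\le\varepsilon\le1/100$. Suppose an estimator satisfies $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\varepsilon n$ for every binary MoAT $P$ with uniform marginals and lifts in $[\frac12,\frac32]$. Then*

$$N>\frac{\log(32\varepsilon n)}{(200\varepsilon)^2}.$$

*Proof.* Use values $\pm1$. Call $s=\lfloor n/2\rfloor$ of the variables *sources* and the others *targets*. Put $k=\lfloor1/(100\varepsilon)\rfloor$ and $\ell=\lfloor s/k\rfloor$. Then $k\ge1/(200\varepsilon)$ and $\ell\ge32\varepsilon n\ge32$. It suffices to derive a contradiction from $N\le k^2\log\ell$.

Fix $k$ disjoint blocks of $\ell$ sources. For each target $i$ and block $j$, independently choose a uniform source $\theta_{ij}$ in that block. Define a MoAT with the following edges:

- a path through the sources, with weights $W$ and lifts $1$;
- an edge from each target $i$ to each $\theta_{ij}$, with weight $1$ and lift $1+x_ix_{\theta_{ij}}/2$.

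As $W\to\infty$, the random tree contains the path, and each target attaches independently to a uniform neighbor. In the limit $P_\theta$, the vector $y$ of sources is uniform. The targets are independent given $y$, with means

$$f_i(y)=\frac1{2k}\sum_{j=1}^ky_{\theta_{ij}}.$$

By Fatou's lemma, the estimator's guarantee also holds for each $P_\theta$.

The estimator of least average risk is the posterior mean of $P_\theta$. The posterior factorizes over targets. Under its mean, therefore, $y$ is uniform and the targets are conditionally independent, with means

$$\bar f_i(y)=\frac1{2k}\sum_j\sum_ur_{ij}(u)\,y_u,$$

where $r_{ij}$ is the posterior law of $\theta_{ij}$. Pinsker's inequality bounds the average risk from below by

$$\sum_i\frac12\,\mathbb E(f_i-\bar f_i)^2=\frac1{8k^2}\sum_{i,j}\big(1-\mathbb E\|r_{ij}\|^2\big).\tag{8}$$

Here $\mathbb E\|r_{ij}\|^2$ is the probability that a posterior sample guesses $\theta_{ij}$ correctly. To bound it, reveal all other coordinates of $\theta$. By independence, this can only increase the mutual information between $\theta_{ij}$ and the data.

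Now compare $P_\theta$ with the model in which the term $y_{\theta_{ij}}$ is deleted from $f_i$. That model does not depend on $\theta_{ij}$. The KL divergence between $\pm1$ variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. In our case $|a-a'|=1/(2k)$ and $|a'|\le\frac12$, so the mutual information is at most $N/(3k^2)\le\frac13\log\ell$. Fano's inequality gives

$$\mathbb E\|r_{ij}\|^2\le\frac13+\frac{\log2}{\log\ell}\le\frac8{15}.$$

There are at least $n/2$ targets, so (8) is at least $7n/(240k)>\varepsilon n$. This is the desired contradiction. ∎

For binary variables, fixed $\kappa\ge\frac32$, large $n$ and $n^{-0.99}\le\varepsilon\le1/100$, Theorems 3 and 4 show that the sample complexity of $\kappa$-bounded MoATs is

$$\Theta\!\left(\frac{\log n}{\varepsilon^2}\right),$$

whether or not the model is well specified. They also show that Theorem 1 uses the optimal order of edges.

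**Corollary 1.** *Let $n$ be large and $n^{-0.99}\le\varepsilon\le1/300$. Suppose every $\frac32$-bounded binary MoAT $P$ admits a MoAT $P'$ with at most $m$ edges and $\mathrm{KL}(P\|P')\le\varepsilon n$. Then $m\ge cn/\varepsilon$.*

*Proof.* By (7), $O(m\log n/(\varepsilon n))$ samples give risk at most $3\varepsilon n$ on this class. By Theorem 4, that risk requires $\Omega(\log n/\varepsilon^2)$ samples. ∎

## 5 GENERALIZATION OF MAXIMUM LIKELIHOOD

The estimator of Theorem 3 mixes exponentially many candidates, whereas in practice one trains a single dense MoAT. This section shows that logarithmically many samples suffice there too, provided the tables are smoothed.

**Definition 2.** A MoAT is *$\alpha$-smooth* if every entry of every pairwise table is at least $\alpha$.

**Theorem 5.** *For all $\varepsilon,\alpha>0$ and $q\ge2$ there is a constant $C_0=C_0(\varepsilon,\alpha,q)$ with the following property. Let $0<\delta<1$, and let $X^1,\dots,X^N$ be i.i.d. from any distribution $D$, with $N\ge C_0\log(n/\delta)$. With probability at least $1-\delta$, all $\alpha$-smooth MoATs $P$ satisfy*

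$$\Big|\frac1N\sum_{i=1}^N\log P(X^i)-\mathbb E_D\log P\Big|\le\varepsilon n.$$

*Proof.* We approximate $\log P$ by a sum of functions of boundedly many variables, with coefficients of total size $O(n)$.

Let $Y$ be the matrix indexed by edges with $Y_{ef}=\sqrt{p_ep_f}\,\langle b_e,b_f\rangle$. It is an orthogonal projection of rank $d$. With $K=\operatorname{diag}(K_e(x))$, we have $\operatorname{tr}M(x)^j=\operatorname{tr}(YK)^j$ for $j\ge1$.

Write $\operatorname{abs}(Y)$ for the entrywise absolute value. Schild et al. (2018) bounded its operator norm by $O(\log^2n)$, and Gurel-Gurevich et al. (2026) obtained the optimal $O(\log n)$. We need a bound independent of $n$, which becomes possible after a small perturbation. The appendix proves the following.

**Lemma 4.** *For every $0<\gamma\le1$ there is a symmetric matrix $Y_0$ with*

$$\|Y_0\|\le1,\qquad\|Y_0\|_F^2\le n,\qquad\|Y-Y_0\|_F^2\le10\gamma n,\qquad\|\operatorname{abs}(Y_0)\|\le\gamma^{-2}.$$

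Smoothness gives $P_v\ge\alpha$ and $\alpha\le K_e\le1/\alpha$. So the eigenvalues of $M(x)$ lie in $[\alpha,1/\alpha]$. Choose a polynomial $\sum_{j=0}^Jc_jt^j$, with $J\ge1$, that is within $\varepsilon/8$ of $\log t$ on this interval. Then $\log\det M(x)$ is within $\varepsilon n/8$ of $\sum_jc_j\operatorname{tr}M(x)^j$.

For $j\ge2$, replace the factors $Y$ by $Y_0$ one at a time. At each step, bound $Y-Y_0$ and one other factor $Y$ or $Y_0$ in Frobenius norm, and the remaining factors in operator norm. This gives

$$\big|\operatorname{tr}(YK)^j-\operatorname{tr}(Y_0K)^j\big|\le j\alpha^{-j}\sqrt{10\gamma}\;n.$$

Choose $\gamma$, depending only on $\varepsilon$ and $\alpha$, so that these errors, weighted by $|c_j|$, total at most $\varepsilon n/8$.

The trace $\operatorname{tr}(Y_0K)^j$ is a linear combination of products $K_{e_1}\cdots K_{e_j}$. The absolute values of its coefficients sum to at most

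$$\operatorname{tr}\big(\operatorname{abs}(Y_0)^j\big)\le\|\operatorname{abs}(Y_0)\|^{j-2}\,\|Y_0\|_F^2\le\gamma^{-2(j-2)}n.$$

The remaining terms of $\log P$ are $\sum_v\log P_v(x_v)$, the constant $c_0d$, and $c_1\sum_ep_eK_e$. Hence $\log P$ is uniformly within $\varepsilon n/4$ of a sum $\sum_ia_i\psi_i$ such that

- each $\psi_i$ depends on at most $2J$ variables and satisfies $|\psi_i|\le1$;
- $\sum_i|a_i|\le C_1n$, where $C_1$ depends only on $\varepsilon$ and $\alpha$.

There are at most $(qn+1)^{2J}$ events that fix the values of at most $2J$ variables. For large enough $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all their empirical frequencies are accurate to $\varepsilon/(2C_1q^{2J})$. This event does not depend on $P$. When it holds, the empirical and true means of $\sum_ia_i\psi_i$ differ by at most $\varepsilon n/2$. The two approximation errors add at most $\varepsilon n/2$. ∎

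In particular, with probability at least $1-\delta$, a maximum likelihood $\alpha$-smooth MoAT is within $2\varepsilon n$ of the best such model in test log-likelihood.

## 6 CONCLUSION

At accuracy $\varepsilon$ per variable, a MoAT with bounded lifts behaves like a model with $\Theta(n/\varepsilon)$ edges, and it takes $\Theta(\log n/\varepsilon^2)$ samples to learn. Passing from one tree to all trees leaves the dependence on dimension logarithmic.

Several questions remain open. The optimal estimator is not known to run in polynomial time, and our proof of Theorem 5 does not give a constant polynomial in $1/\varepsilon$. For unbounded lifts, we do not know whether the factor $\log(1/\varepsilon)$ is needed, or whether Theorem 3(b) extends to misspecified data.

## A Complete Proofs

**Proof of Lemma 1.** Replacing $\xi_i$ by $B^{-1/2}\xi_i$, we may assume $B=I$ and $\|\xi_i\|^2\le\frac12$. Put

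$$S=(I+G)^{-1},\qquad S_i=(I+G-\xi_i\xi_i^\top)^{-1},\qquad t_i=\xi_i^\top S_i\xi_i\le\tfrac12.$$

The Sherman–Morrison formula gives $\xi_i^\top S\xi_i=t_i/(1+t_i)$. By Cauchy–Schwarz,

$$t_i=\xi_i^\top S\xi_i+(1+t_i)(\xi_i^\top S\xi_i)^2\le\xi_i^\top S\xi_i+\tfrac34\,\xi_i^\top S^2\xi_i.$$

Sum over $i$ and use $SG=I-S$:

$$\sum_it_i\le\operatorname{tr}(SG)+\tfrac34\operatorname{tr}(S^2G)\le d-\tfrac14\operatorname{tr}S.$$

Since $\xi_i$ is independent of $S_i$ and $S_i\succeq S$, we have $\mathbb Et_i=\frac1m\mathbb E\operatorname{tr}(S_iM)\ge\frac1m\mathbb E\operatorname{tr}(SM)$. Therefore

$$\mathbb E\operatorname{tr}(SM)+\tfrac14\,\mathbb E\operatorname{tr}S\le d.\tag{9}$$

Part (a) is trivial for singular $M$. Otherwise, it follows from (9) and $\log\det(SM)\le\operatorname{tr}(SM)-d$.

For (b), operator convexity of the inverse gives $\mathbb ES\succeq(I+M)^{-1}$. Hence $\mathbb E\operatorname{tr}(SM)\ge d-\operatorname{tr}\big((I+M)^{-1}\big)$. Substituting into (9) gives $\mathbb E\operatorname{tr}S\le4\operatorname{tr}\big((I+M)^{-1}\big)$. ∎

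**Proof of Lemma 2.** We first establish two bounds. For $u\ne v$ and nonnegative functions $f,g$,

$$\mathbb E_P\big[f(x_u)g(x_v)\,b_{uv}^\top M^{-1}b_{uv}\big]\le\mathbb E_{P_u}f\cdot\mathbb E_{P_v}g,\qquad\text{and}\qquad\mathbb E_PM^{-1}\preceq I.\tag{10}$$

Take the coefficient of $s$ in $\det(M(x)+s\,b_{uv}b_{uv}^\top)$. By the matrix tree theorem,

$$\pi(x)\,b_{uv}^\top\operatorname{adj}(M(x))\,b_{uv}=\sum_F\frac{w(F)}{ZR_{uv}}\,P_F(x),\tag{11}$$

where $F$ ranges over spanning forests with two components that separate $u$ from $v$. Setting all lifts to $1$ shows that the coefficients $w(F)/(ZR_{uv})$ sum to one. So (11) is a distribution under which $x_u$ and $x_v$ are independent, with laws $P_u$ and $P_v$.

On the support of $P$ we have $P(x)M(x)^{-1}=\pi(x)\operatorname{adj}M(x)$. Elsewhere the adjugate is still positive semidefinite. This proves the first bound in (10), and also shows $\mathbb E_PM^{-1}\preceq\mathbb E_\pi\operatorname{adj}M$.

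Summing (11) over $x$ shows that the quadratic form of $\mathbb E_\pi\operatorname{adj}M-I$ vanishes at every $z_u-z_v$. Since $z_n=0$ and $z_1,\dots,z_d$ form a basis, polarization gives $\mathbb E_\pi\operatorname{adj}M=I$. This proves the second bound.

*Construction at one scale.* Fix $t>0$. Let $V_t(x)=\{v:\lambda_v(x)>t\}$ and $\mu_v(t)=P(v\in V_t)$. Independently of $x$, choose a set $U$ of landmarks that contains each $v$ independently with probability $\mu_v(t)$. Let $\Pi_U$ be the orthogonal projection onto the span of $\{z_a-z_{a'}:a,a'\in U\}$.

For each $v$, list the other vertices by increasing resistance from $v$, breaking ties in a fixed way. Let $\Gamma(v)$ be the initial segment ending with the first landmark, or the whole list if it contains none. Define

$$A_t(x,U)=\Pi_U+\sum_{v\in V_t}\ \sum_{u\in\Gamma(v)\cap(V_t\cup U)}b_{uv}b_{uv}^\top.$$

*Domination.* We claim that $b_{uv}b_{uv}^\top\preceq5A_t$ for distinct $u,v\in V_t$. This is immediate if $u\in\Gamma(v)$ or $v\in\Gamma(u)$. Otherwise $\Gamma(u)$ and $\Gamma(v)$ end at landmarks $u'$ and $v'$ with $R_{uu'},R_{vv'}\le R_{uv}$. The triangle inequality gives $R_{u'v'}\le3R_{uv}$. Write

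$$z_u-z_v=(z_u-z_{u'})+(z_{u'}-z_{v'})+(z_{v'}-z_v).$$

For every vector $y$, Cauchy–Schwarz now gives

$$\langle y,b_{uv}\rangle^2\le\Big(|\langle y,b_{uu'}\rangle|+\sqrt3\,\|\Pi_Uy\|+|\langle y,b_{vv'}\rangle|\Big)^2\le5\,y^\top A_ty.$$

*Average size.* For fixed $U$, (10) gives

$$\mathbb E_P\operatorname{tr}(A_tM^{-1})\le|U|+\sum_v\mu_v(t)\sum_{u\in\Gamma(v)}\big(\mu_u(t)+\mathbf 1\{u\in U\}\big).$$

Whether $u\in\Gamma(v)$ depends only on the vertices listed before $u$, so it is independent of whether $u\in U$. Thus

$$\mathbb E_U\sum_{u\in\Gamma(v)}\mu_u(t)=\mathbb E_U|\Gamma(v)\cap U|\le1,$$

and consequently $\mathbb E_U\mathbb E_P\operatorname{tr}(A_tM^{-1})\le3\sum_v\mu_v(t)$.

*Combining the scales.* Set $A(x)=5\int_0^\infty\mathbb E_UA_t(x,U)\,dt$. The integrand vanishes for large $t$. By the domination claim and (1),

$$A(x)\succeq\min(\lambda_u,\lambda_v)\,b_{uv}b_{uv}^\top\succeq K_{uv}\,b_{uv}b_{uv}^\top$$

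for all pairs. The first inequality also gives $A(x)\succ0$, since the $b_{uv}$ span $\mathbb R^d$. Finally, $\int_0^\infty\mu_v(t)\,dt=\mathbb E_P\lambda_v\le q$, so $\mathbb E_P\operatorname{tr}(AM^{-1})\le15qn$. ∎

**Proof of Lemma 3.** Let $P$ have at most $m$ edges. Put $\beta=1+1/n$, so that $2\le\beta^n\le3$.

*Tables.* Root every spanning tree at $n$. Then $P_T$ is the product of the root marginal and $n-1$ conditional distributions. Across all trees, at most $2qm+1$ distributions on $q$ values occur: the root marginal, and one for each oriented edge and parent value. Those conditioned on a value of probability zero may be chosen arbitrarily.

Replace each such distribution $r$ by the distribution $\hat r$ proportional to $\lfloor qn\,r\rfloor+1$. Then $\hat r\ge r/\beta$, and there are at most $(qn+1)^q$ possibilities for $\hat r$. The resulting tree distributions $Q_T$ are strictly positive and satisfy $Q_T\ge P_T/3$.

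*Weights.* Round each positive weight up to an integer power of $\beta$. This lowers the mixture probability of any tree by a factor of at most $3$. Sort the distinct exponents. Let $\sigma_i$ be the size of the $i$th gap between consecutive exponents, and let $E_i$ be the set of edges above that gap.

Let $T^*$ be a maximum weight spanning tree produced by Kruskal's algorithm. Then $T^*\cap E_i$ is a maximal forest in $E_i$, so $d_i(T)=|T^*\cap E_i|-|T\cap E_i|\ge0$ for every spanning tree $T$. Moreover,

$$\frac{w(T)}{w(T^*)}=\prod_i\beta^{-\sigma_id_i(T)}.$$

Shrink every gap larger than $n^3$ to $n^3$. No ratio decreases, and any ratio that changes ends up at most $\beta^{-n^3}\le n^{-n}$. The sum of all the ratios was at least $1$, and it grows by at most $1$ because there are at most $n^{n-2}$ trees. So each tree's probability falls by at most a further factor of $2$. After a common shift, all exponents lie in $\{0,\dots,n^5\}$.

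*Counting.* Mix the $Q_T$ with the new weights to obtain a distribution $Q$. Then $Q\ge P/18$, and $\log18<3$. The distribution $Q$ is determined by a rounded root marginal and a list of at most $m$ edges, each with an exponent and $2q$ rounded distributions. The set $\mathcal Q_m$ of all such $Q$ therefore has size at most

$$(qn+1)^q\Big(1+n^2(n^5+1)(qn+1)^{2q^2}\Big)^m.\qquad∎$$

**Proof of Lemma 4.** Let $U$ contain vertex $n$, and every other vertex independently with probability $\gamma$. The matrix $Y$ projects onto the space of vectors $\big(\sqrt{w_{uv}}\,(\phi_u-\phi_v)\big)_{uv}$ with $\phi\in\mathbb R^n$ and $\phi_n=0$. Let $Y^U$ project onto the subspace where $\phi$ vanishes on all of $U$. Then $Y-Y^U$ is a projection of rank $|U|-1$, so $\mathbb E\|Y-Y^U\|_F^2\le\gamma n$.

For $e=uv$, the quantity

$$I_{ef}=\sqrt{w_f/w_e}\;Y^U_{ef}$$

is the current through $f$ when $U$ is shorted and a unit current is sent from $u$ to $v$. It is the difference of the unit currents from $u$ to $U$ and from $v$ to $U$, where the current from a vertex of $U$ is taken to be zero.

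We use two standard facts about the network with $U$ shorted (Lyons and Peres, 2016, Chapter 4):

- By Kirchhoff's theorem, the unit current from $u$ to $U$ is the expected signed indicator of the path from $u$ to $U$ in the weighted random spanning tree.
- By Wilson's theorem, that path is distributed as the loop erasure of the network random walk started at $u$ and stopped at $U$.

The $\ell_1$ norm of this current is therefore at most the expected number of distinct vertices visited before reaching $U$. Each newly visited vertex lies in $U$ with probability at least $\gamma$, so on average over $U$ this number is at most $1/\gamma$. Hence $\mathbb E\sum_f|I_{ef}|\le2/\gamma$.

Call $e$ *bad* if $\sum_f|I_{ef}|>\gamma^{-2}$. By Markov's inequality, this has probability at most $2\gamma$. Obtain $Y_0$ from $Y^U$ by setting all bad rows and columns to zero. Then $\|Y_0\|\le1$ and $\|Y_0\|_F^2\le n$. The symmetric matrix $\operatorname{abs}(Y_0)$ is diagonally similar to a nonnegative matrix with row sums at most $\gamma^{-2}$, so its norm is at most $\gamma^{-2}$.

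Row $e$ of the projection $Y^U$ has squared norm $Y^U_{ee}\le Y_{ee}=p_e$. Therefore

$$\mathbb E\|Y^U-Y_0\|_F^2\le2\sum_ep_e\Pr(e\text{ is bad})\le4\gamma n.$$

It follows that $\mathbb E\|Y-Y_0\|_F^2\le2(\gamma n+4\gamma n)=10\gamma n$, and some choice of $U$ satisfies this bound. ∎
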